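\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\CU}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dig}{\operatorname{dig}}
\newcommand{\Valid}{\mathsf{Valid}}
\newcommand{\Next}{\mathsf{Next}}
\newcommand{\Ask}{\mathsf{Ask}}
\newcommand{\Ans}{\mathsf{Ans}}

\title{The Complexity of Fisher's Market Model\\ with Both Earning and Utility Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear Fisher markets with earning limits alone, or with utility limits alone, have convex
programs and can be solved in polynomial time. We study markets with both kinds of limits, under
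the money-clearing condition, which guarantees an equilibrium. Let $N$ be the input length.
\begin{itemize}
\item We give a subexponential reduction from Unique End of Potential Line (UEOPL) to finding an
exact equilibrium. Under the weak exponential time hypothesis for UEOPL, no algorithm runs in time
$N^{O((\log N)^{1-\gamma})}$ for any $0<\gamma\le1$. In particular, no efficiently constructible
and solvable convex program yields even one equilibrium.
\item If at most $k$ buyers have limits, or at most $k$ sellers do, an exact equilibrium can be
found in polynomial time for every fixed $k$. The known results are the case $k=0$. If UEOPL
requires exponential time, the degree of the polynomial must be $\Omega(\log k)$.
\item With one limited buyer and one limited seller, it is already NP-hard to minimize the price
of a given good over all equilibria.
\end{itemize}
\end{abstract}

\section{Introduction}

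Devanur, Jain, Mai, Vazirani and Yazdanbod \cite{DJMVY} studied two generalizations of Fisher's
market model. In $\CM_1$, a seller stops selling when his earnings reach a limit. In $\CM_2$, a
buyer stops buying when her utility reaches a limit. For linear utilities they gave a convex
program with rational solutions for each model, and so obtained polynomial time algorithms; see
also \cite{CDGJMVY,BGHM}. Their first open question was whether this extends to the model with
both kinds of limits, which we call $\CM_{12}$.

Garg, Hoefer and Mehlhorn \cite{GHM} showed that the set of equilibria of $\CM_{12}$ can be
nonconvex. This excludes a convex program whose optima are all the equilibria. It leaves room for
a program, or any other efficient algorithm, that finds one of them. For money-clearing markets
they proved that an equilibrium exists, gave an FPTAS, placed exact computation in
$\mathrm{PPAD}\cap\mathrm{PLS}$, and solved it in polynomial time when the number of buyers or of
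goods is constant. We know of no earlier lower bound for this problem.

Our main result is that polynomial time solvability does not extend to $\CM_{12}$, unless UEOPL
\cite{FGMS} has an unexpectedly fast algorithm. A UEOPL instance $\CU$ describes a line of up to
$2^\nu$ vertices. We turn it into a money-clearing market of size $2^{O(\sqrt\nu)}\poly(|\CU|)$,
every equilibrium of which gives a solution of $\CU$ (Theorem~\ref{thm:main}). A quasi-polynomial
lower bound follows under the hypothesis that Batziou, Fearnley, Hollender and Savani \cite{BFHS}
use for Tarski fixed points, and which they derive from cryptographic assumptions. Their result is
the closest to ours, and the two reductions have matching parameters. Their hard instances are
monotone maps given by Boolean circuits. Ours are explicit lists of budgets, utilities and limits.

We also determine how far the algorithmic result of \cite{DJMVY} does extend. It holds whenever
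the number $k$ of agents with limits is bounded on one side of the market, whatever happens on the
other side (Theorem~\ref{thm:alg}). This covers $\CM_1$, $\CM_2$, and both polynomial cases of
\cite{GHM}. If UEOPL requires exponential time, the exponent of the running time must grow with
$k$ (Corollary~\ref{cor:lower}). Finally, the convex hull of the equilibrium prices is intractable
already for $k=1$ (Theorem~\ref{thm:np}).

The reduction has three steps. Section~\ref{sec:net} shows that a univariate function given by a
circuit, plus a large quadratic, is approximately the value of a small convex program of network
type. Section~\ref{sec:market} simulates such programs by ordinary buyers and sellers, and cancels
each quadratic with one limited buyer and one limited seller. Section~\ref{sec:tree} couples
$2^{O(D)}$ univariate functions along a tree of depth $D$, so that every critical point contains
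the result of $L^D$ steps along the line.

Several ideas come from earlier work. The hierarchy of checkpoints on the line is that of
\cite{BFHS}, which builds on \cite{FGMS}. Mirrored copies are used to hide a solution in the
Tarski query lower bound of \cite{CGLRY}, and convex functions that reveal a secret piece by piece
go back to \cite{NY}. Simulating gates by quadratic penalties of rapidly decreasing weight follows
\cite{FGHS}, and quadratic programs are reduced to markets for chores in \cite{KMN}. The folding in
Lemma~\ref{lem:square} is a variant of constructions in \cite{Zadeh,DS,Yar}, and the doubling in
Lemma~\ref{lem:sdd} is Gremban's \cite{Gremban}. The new difficulty is that influence in a market
goes both ways: a gadget that reads a price also pushes on it, far more strongly than the signal
it is meant to return. Lemmas~\ref{lem:circuit} and~\ref{lem:tree} arrange for these pushes to
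cancel.

\section{Models}\label{sec:model}

A market in $\CM_{12}$ has a set $A$ of divisible goods, each in unit supply, and a set $B$ of
buyers. Buyer $i$ has money $m_i>0$, utility $u_{ij}\ge0$ per unit of good $j$, and a utility
limit $d_i\in(0,\infty]$. The seller of $j$ has an earning limit $c_j\in(0,\infty]$. All finite
data are rational. Every buyer values some good and every good is valued by some buyer. An agent
is \emph{limited} if its limit is finite. In $\CM_1$ no buyer is limited, and in $\CM_2$ no seller
is.

For prices $p\ge0$ let $\alpha_i=\min\{p_j/u_{ij}:u_{ij}>0\}$. The pairs $(i,j)$ attaining this
minimum are the maximum bang-per-buck (MBB) pairs. Prices $p$ and an allocation $x\ge0$ supported
on MBB pairs form an \emph{equilibrium} if, for all $i$ and $j$,
\[
\sum_j u_{ij}x_{ij}=\min(d_i,m_i/\alpha_i),\qquad \sum_i x_{ij}\le1,\qquad
p_j\sum_i x_{ij}=\min(p_j,c_j),
\]
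where $m_i/0=\infty$. These are the thrifty and modest equilibria of \cite{GHM}. For positive
prices the conditions say that buyer $i$ spends $\min(m_i,d_i\alpha_i)$, all on MBB goods, and
seller $j$ earns $\min(p_j,c_j)$.

The market is \emph{money-clearing} if the total money of every set of buyers is at most the total
earning limit of the goods that some buyer in the set values. Infinite limits are only a
convenience. Replacing them by finite values $d_i>\sum_j u_{ij}$ and $c_j>\sum_i m_i$ changes
neither the equilibria nor this condition.

We use UEOPL as defined in \cite{FGMS,BFHS}. An instance $\CU$ consists of circuits
$S,P:\{0,1\}^\lambda\to\{0,1\}^\lambda$ and $V:\{0,1\}^\lambda\to\{0,\dots,2^\nu-1\}$ with
$P(0)=0\ne S(0)$ and $V(0)=0$. A solution is any of the following.
\begin{enumerate}
\item[(U1)] A string $z$ with $P(S(z))\ne z$.
\item[(U2)] A string $z$ with $S(z)\neq z$, $P(S(z))=z$ and $V(S(z))\le V(z)$.
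\item[(U3)] A string $z\ne0$ with $S(P(z))\ne z$.
\item[(U4)] Strings $z\ne z'$, neither fixed by $S$, with $V(z)=V(z')$ or $V(z)<V(z')<V(S(z))$.
\end{enumerate}
The \emph{weak exponential time hypothesis for UEOPL} \cite[Conjecture~3.2]{BFHS} says that, for
some constant $c$, instances with $|\CU|\le\nu^c$ cannot be solved in time
$2^{O(\nu^{1-\gamma})}$ for any $\gamma>0$. Using \cite{EFKP}, it is shown in
\cite[Appendix~K.2]{BFHS} that the repeated squaring assumption and a strong Fiat--Shamir
assumption imply this hypothesis, and even exclude time $2^{o(\nu)}$.

We identify bit strings with nonnegative integers and write $t_+=\max(t,0)$. Polynomial time always
refers to bit length, also for accuracy parameters $\eps\in(0,1]$.

\section{Convex programs on networks}\label{sec:net}

A \emph{network function} of $y_1,\dots,y_r$ is a convex function of the form
\begin{equation}\label{eq:net}
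C(y)=\mathrm{const}+\sum_{v=1}^r\ell_vy_v+\sum_{e=(u,v)}\mu_e\,(y_u-y_v-w_e)_+ ,
\end{equation}
with rational data, where $\mu_e>0$, the ends $u\ne v$ of each arc lie in $\{0,\dots,r\}$, and
$y_0=0$. Parallel arcs are allowed.

Split the variables into terminals $x$ and internal variables $y$, and confine $y$ to a specified
bounded box. We say that $C$ \emph{$\eps$-represents} a function $G$ on a box of values of $x$ if
$|\min_yC(x,y)-G(x)|\le\eps$ on that box. Representations with disjoint internal variables can be
added and multiplied by positive numbers, and the errors combine in the same way.

\subsection{Squares}

\begin{lemma}\label{lem:square}
Given $Z>0$ and $\eps$, an $\eps$-representation of $(x_1-x_2)^2$ on $[-Z/2,Z/2]^2$ can be
constructed in polynomial time.
\end{lemma}

\begin{proof}
Let $H_i=Z2^{-i}$ and choose $q\ge1$ with $H_q^2\le\eps$. Put $a_0=x_1$ and $a'_0=x_2$, take
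internal variables $a_i,a'_i\in[-2Z,2Z]$ for $1\le i\le q$, and write $z_i=a_i-a'_i$. Define
\begin{align*}
f_i&=(a_{i-1}-a_i-H_i)_++(a'_{i-1}-a_i-H_i)_++(a'_i-a_{i-1})_++(a'_i-a'_{i-1})_+,\\
C&=\sum_{i=1}^q\bigl(2H_iz_i+H_i^2+2Zf_i\bigr).
\end{align*}
Note that $z_i+f_i\ge|z_{i-1}|-H_i$. Let $J_{q+1}=0$ and
$J_i(z)=2H_iz+H_i^2+J_{i+1}(|z|-H_{i+1})$. By backward induction, $J_i$ is nondecreasing and
$4H_i$-Lipschitz. Since $4H_i\le2Z$, we get $J_i(z_i)+2Zf_i\ge J_i(|z_{i-1}|-H_i)$. Applying this
for $i=q,\dots,1$ gives $C\ge J_1(|z_0|-H_1)$.

Equality holds for $a_i=\max(a_{i-1},a'_{i-1})-H_i$ and $a'_i=\min(a_{i-1},a'_{i-1})$, which lie in
the box. At this point $f_i=0$ and $z_i=|z_{i-1}|-H_i\in[-H_i,H_i]$. Hence
$2H_iz_i+H_i^2=z_{i-1}^2-z_i^2$, and $C=z_0^2-z_q^2$.
\end{proof}

\subsection{Diagonally dominant quadratic programs}

Call a quadratic polynomial \emph{dominant} if each diagonal entry of its Hessian exceeds the sum
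of the absolute values of the other entries in its row.

\begin{lemma}\label{lem:sdd}
Given $X,\eps$ and a dominant quadratic $Q(x,s)$ with $x\in\R$ and $s\in\R^r$, an
$\eps$-representation of $\min_{s\ge0}Q(x,s)$ on $[-X,X]$ can be constructed in polynomial time.
\end{lemma}

\begin{proof}
As $Q$ is strongly convex, we can compute a number $\Lambda$ that bounds the coordinates of the
minimizer $s^*$ and of $\nabla_sQ(x,s^*)$ for all $|x|\le X$. By the KKT conditions, $s^*$ also
minimizes $Q^+=Q+\Lambda\sum_{u\ge1}(-s_u)_+$ over all of $\R^r$.

Write $s_0=x$. By dominance, the quadratic part of $Q$ is a nonnegative combination of the terms
$s_u^2$ and $(s_u-\sigma s_v)^2$ with $\sigma=\pm$. Substitute $s_u=y_u^+-y_u^-$, where $y_0^+=x$,
$y_0^-=0$, and the other $y_u^\pm$ are internal variables in $[-X-\Lambda,X+\Lambda]$. Then replace
each $(s_u-\sigma s_v)^2$ by its upper bound
\[
2(y_u^+-y_v^{\sigma})^2+2(y_u^--y_v^{-\sigma})^2 .
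\]
The resulting function is at least $Q^+$, with equality when $y_u^\pm=(x\pm s_u)/2$ for all $u$. So
its minimum is $Q(x,s^*)$. It is a network function plus a nonnegative combination of squared
differences of bounded variables. Apply Lemma~\ref{lem:square} to each square.
\end{proof}

\subsection{Splines given by circuits}

Let $\beta(t)=\frac12\sum_{i=0}^3(-1)^i\binom3i(t+\frac32-i)_+^2$ be the quadratic B-spline. It is
even and $C^1$, vanishes for $|t|\ge\frac32$, and has $|\beta'|\le1$ and $|\beta''|\le2$. A
\emph{table} is a function $\tau:\Z\to\Z$ together with a \emph{mesh} $h>0$. Its \emph{spline} is
\[
\varphi_\tau(x)=h^2\sum_{n\in\Z}\tau(n)\,\beta(x/h-n).
\]
The derivative $\varphi'_\tau$ is the piecewise linear interpolation of the values
\begin{equation}\label{eq:slope}
\varphi_\tau'\bigl((n+\tfrac12)h\bigr)=h\,\bigl(\tau(n+1)-\tau(n)\bigr).
\end{equation}
The table \emph{sampled} from a function $g$ at mesh $h$ is $\tau(n)=\lfloor g(nh)/h^2\rfloor$. If
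$g'$ is $H$-Lipschitz, then \eqref{eq:slope} and the mean value theorem give
\begin{equation}\label{eq:sample}
|\varphi'_\tau-g'|\le(2H+1)h .
\end{equation}

\begin{lemma}\label{lem:circuit}
Suppose we are given $X,h,\eps$ and a Boolean circuit that computes $\tau(n)$ for $|n|\le X/h+2$.
In polynomial time we can construct numbers $K,\Gamma>0$ and a dominant quadratic $Q$ with
\[
\min_{s\ge0}Q(x,s)=\tfrac12Kx^2+\psi(x),
\]
where $\psi$ is differentiable, $\psi'$ is $\Gamma$-Lipschitz, and $|\psi'-\varphi'_\tau|\le\eps$
on $[-X,X]$.
\end{lemma}

\begin{proof}
We treat the four residue classes of $n$ modulo $4$ separately, with disjoint variables $s$, and
add the results. After reindexing, it suffices to handle
\[
\varphi(x)=\sum_{n=0}^{2^q-1}\Bigl(\sum_i\gamma_i\,o_i(n)\Bigr)\beta(\xi-4n).
\]
Here $\xi$ is an affine function of $x$ that maps $[-X,X]$ into $[0,4(2^q-1)]$, the $\gamma_i$ are
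rational, and the $o_i(n)$ are the output bits of a NAND circuit.

\emph{Step 1: gates.} A gate $g$ has an input $a_g$, which is an affine function of $x$ and of the
outputs of earlier gates. It has two outputs, $s_g^+=(a_g)_+$ and $s_g^-=(-a_g)_+$. We use gates to
compute the following quantities.
\begin{itemize}
\item Start with $\omega=\xi$ and replace $\omega$ by $H-|\omega-H|$ for $H=2^{q+1},2^q,\dots,2$.
At the end $\omega=\dist(\xi,4\Z)$. Every input has absolute value at least $\dist(\xi,2\Z)$.
\item For $i=q-1,\dots,0$ let $\zeta_i=\xi-4\sum_{j>i}2^jn_j-4\cdot2^i+2$ and
$n_i=4(\zeta_i+\frac18)_+-4(\zeta_i-\frac18)_+$. If $|\xi-4n|\le\frac74$, then by induction
$|\zeta_i|\ge\frac14$ and the $n_i$ are the bits of $n$.
\item Feed the $n_i$ to the circuit, using $\mathrm{NAND}(a,a')=1-(2a+2a'-3)_+$, to get values
$o_i$. Put $t_i=\omega+2(1-2o_i)_+$.
\end{itemize}
Let $s(x)$ be the vector of all outputs. Regard each $t_i$ as an affine function of $s$, and put
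$R(s)=\sum_i\gamma_i\beta(t_i)$. If $\omega\le\frac74$, then $t_i=\omega$ when $o_i(n)=1$ and
$t_i\ge2$ otherwise. If $\omega>\frac74$, then every $t_i>\frac74$. In both cases
$R(s(x))=\varphi(x)$.

Let $\theta\le\frac18$ and $\eta$ be small positive parameters. In this proof $O(\cdot)$ hides
efficiently computable factors of polynomial bit length that do not depend on $\theta$, $\eta$ or
$x$. Each $x\in[-X,X]$ falls into one of two cases.
\begin{enumerate}
\item[(a)] $\theta\le\omega\le\frac74$. Then $|a_g|\ge\theta$ for every gate.
\item[(b)] $\omega<\theta$ or $\omega>\frac74$. Then $|\beta'(\omega)|$ and all $|\beta'(t_i)|$ are
at most $2\theta$, so $\nabla R(s(x))$ and $\varphi'(x)$ are $O(\theta)$.
\end{enumerate}

\emph{Step 2: the quadratic.} Number the gates $1,\dots,G$, treat $s\ge0$ as free, and let
\[
E(x,s)=\sum_{g=1}^G\rho^g\bigl[(s_g^+-s_g^--a_g)^2+2s_g^+s_g^-\bigr],
\]
with $\rho>0$ fixed below. Then $E\ge0$ and $E(x,s(x))=0$. The function $R$ is a positive
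combination of terms $\pm(a)_+^2$ with $a$ affine in $s$. Since
$(a)_+^2=\min_{z\ge0}(z+a)^2$ and $-(a)_+^2=\min_{z\ge0}(z^2-2za)$, we can write
$R(s)=\min_{z\ge0}\hat R(s,z)$ with one variable $z$ for each term.

Let $\Lambda\ge1$ bound the sum of the absolute values of the coefficients of each form $a_g$ or
$a$, and put $\rho=(4\Lambda)^{-G-2}$. Give weight $1$ to $x$, weight $(4\Lambda)^g$ to $s_g^\pm$,
and weight $(4\Lambda)^{G+1}$ to each $z$. Take half the Hessian of $E+\eta\hat R$ and multiply
each column by its weight. The \emph{surplus} of a row is its diagonal entry minus the absolute
values of its other entries.

The product $s_g^+s_g^-$ cancels in the term of gate $g$. So that term gives the row of $s_g^\pm$ a
surplus of at least $\frac34(4\Lambda)^g\rho^g\ge3\rho^g$. Later gates reduce it by at most
$3\Lambda^2(4\Lambda)^G\sum_{g'>g}\rho^{g'}\le\rho^g$. For small $\eta$, the term $\eta\hat R$
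reduces it by at most $\rho^g$. Each $z$ occurs in one term only, and its row has positive surplus
by the choice of weights. Now substitute for each variable its weight times a new variable. For
large enough $K$, this makes
\[
Q=\eta^{-1}(E+\eta\hat R)+\tfrac12Kx^2
\]
dominant. We have $\psi=W/\eta$, where $W(x)=\min_{s\ge0}(E+\eta R)$.

\emph{Step 3: the derivative.} The same estimates with $\eta=0$ show that $E(x,\cdot)$ is strongly
convex. Since $\nabla R$ is Lipschitz, $E+\eta R$ is strongly convex in $s$, uniformly for small
$\eta$. Its minimizer $\hat s$ is therefore $O(1)$-Lipschitz in $x$, and so is
$W'(x)=\partial_xE(x,\hat s)$. This gives $\Gamma$. Adding the first order optimality inequalities
for $\hat s$ and $s(x)$, and using strong convexity, we get
\begin{equation}\label{eq:move}
\|\hat s-s(x)\|=O\bigl(\eta\,\|\nabla R(s(x))\|\bigr).
\end{equation}
In case (b), $\partial_xE(x,s(x))=0$ and \eqref{eq:move} give $W'(x)=O(\eta\theta)$. Hence
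$\psi'(x)-\varphi'(x)=O(\theta)$.

In case (a), at $s(x)$ each gate has one output that is at least $\theta$ and one that is zero. The
partial derivative of $E$ in the zero output is at least $2\rho^G\theta$. If $\eta/\theta$ is small
enough, \eqref{eq:move} and the KKT conditions show that the same coordinates are zero in $\hat s$,
and that the partial derivatives of $E+\eta R$ vanish at $\hat s$ in the other coordinates of $s$.
The vector $\Delta=(1,s'(x))$ vanishes on the zero coordinates. Hence
$W'(x)=\Delta\cdot\nabla(E+\eta R)(x,\hat s)$.

On the line through $(x,\hat s)$ with direction $\Delta$, each affine function $s_g^+-s_g^--a_g$ is
constant and each product $s_g^+s_g^-$ is zero. So $E$ contributes nothing, and
\[
W'(x)=\eta\,s'(x)\cdot\nabla R(\hat s)=\eta\,\varphi'(x)+O(\eta^2).
\]
Choosing first $\theta$ and then $\eta$, both of polynomial bit length, completes the proof.
\end{proof}

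\section{Markets for nonconvex programs}\label{sec:market}

\subsection{The market}

Let $C$ be as in \eqref{eq:net}, on a box $\Omega=\prod_v[\underline y_v,\overline y_v]$ with
$\underline y_v<\overline y_v$. Let $K_1,\dots,K_r\ge0$ and $\eps$ be given, and let $X\ge1$ bound
all of $|\underline y_v|,|\overline y_v|,|w_e|$. Put
\[
\Theta=1+\sum_e\mu_e+\sum_v|\ell_v|+(X+1)\sum_vK_v,\qquad
\delta=\frac{\eps}{100\,r\,\Theta X^2},\qquad
\sigma_v=2\Theta+\ell_v+\sum_{e=(v,\cdot)}\mu_e .
\]
The goods are $0,1,\dots,r$, and each has a \emph{scale} $S_v$. If $v\ge1$ and $K_v=0$, then seller
$v$ is unlimited and $S_v=\sigma_v$. If $K_v>0$, then $c_v=\sigma_v+K_v/\delta$ and $S_v=2c_v$.
Seller $0$ is unlimited and $S_0=M$, defined below. A buyer has \emph{rate} $t$ for good $v$ if her
utility per unit is $tS_v$. The buyers are as follows.
\begin{itemize}
\item Each arc $e=(u,v)$ has a buyer with money $\mu_e$, rate $1+\delta w_e$ for $u$, and rate $1$
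for $v$.
\item Each $v\ge1$ has a \emph{patron} with money $2\Theta$, rate $1+\delta\overline y_v$ for $v$,
and rate $1$ for good $0$.
\item Each $v$ with $K_v>0$ has a limited buyer with money $K_v(1/\delta+X+1)$, utility limit
$K_v/\delta$, and rate $1$ for $v$.
\item The \emph{anchor} has money $M=3R/\delta^2$, where $R$ is the total money of the other
buyers. She has rate $1$ for good $0$ and rate $1+\delta\underline y_v$ for each $v\ge1$.
\end{itemize}
Only buyers of the third kind are limited. Unspecified rates are $\frac12$ for good $0$ and zero
for the other goods. Every buyer values good $0$, so the market is money-clearing. Given prices
$p$, put $\pi_v=p_v/S_v$ and define $y$ by $\pi_v=\pi_0(1+\delta y_v)$.

\begin{lemma}\label{lem:market}
At every equilibrium we have $y\in\Omega$, $|(\pi_v-1)/\delta-y_v|\le2\delta$ for all $v$, and
\[
C(y')\ge C(y)+\sum_vK_vy_v(y'_v-y_v)-\eps\qquad\text{for all }y'\in\Omega .
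\]
\end{lemma}

\begin{proof}
The anchor is unlimited and values every good, so all prices are positive. Also
$\pi_0\le(M+R)/M\le1+\delta^2$. If the anchor buys $v\ge1$, then
$\pi_v\le(1+\delta\underline y_v)\pi_0\le2$, so seller $v$ earns at most $6\Theta+K_v/\delta$.
These bounds sum to at most $3R$. The anchor therefore spends at least $(1-\delta^2)M$ on good $0$.
It follows that $|\pi_0-1|\le\delta^2$, that $y_v\ge\underline y_v$, and that $\pi_v\ge\frac12$.
In particular every limited seller earns exactly $c_v$.

Suppose $y_v>\overline y_v$. Then neither the anchor nor the patron buys $v$, so seller $v$ earns
less than $\Theta-|\ell_v|+K_v/\delta$. But he must earn at least $\sigma_v/2+K_v/\delta$, a
contradiction. Thus $y\in\Omega$. This gives the bound on $(\pi_v-1)/\delta$, and
$|\pi_v-1|\le\delta(X+1)$. So nobody buys at rate $\frac12$, and the limited buyer of $v$ spends
$K_v\pi_v/\delta$.

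For $e=(u,v)$, let $\theta_e$ be the fraction of $\mu_e$ spent on $v$, and let $z_e=y_u-y_v-w_e$.
The buyer of $e$ strictly prefers $v$ if $z_e>\delta w_ey_v$, and strictly prefers $u$ if
$z_e<\delta w_ey_v$. So $\theta_ez_e\ge(z_e)_+-\delta X^2$. Put
\[
\zeta_v=\ell_v+\sum_{e=(v,\cdot)}\mu_e\theta_e-\sum_{e=(\cdot,v)}\mu_e\theta_e .
\]
Since $t_+\ge\theta_et$ for all $t$, we obtain
\begin{equation}\label{eq:subgrad}
C(y')\ge C(y)+\zeta\cdot(y'-y)-\delta\Theta X^2 .
\end{equation}
Let $f_v$ be the anchor's spending on $v$, and let $f'_v$ be the spending of the patron of $v$ on
good $0$. Seller $v$ receives $\sigma_v-\zeta_v+f_v-f'_v+K_v\pi_v/\delta$. This equals
$\sigma_v\pi_v$ if $K_v=0$, and $\sigma_v+K_v/\delta$ otherwise. In both cases
\[
|\zeta_v-K_vy_v-(f_v-f'_v)|\le6\delta\Theta X .
\]
Now $f_v>0$ forces $y_v=\underline y_v$, and $f'_v>0$ forces $y_v=\overline y_v$. So
$(f_v-f'_v)(y'_v-y_v)\ge0$, and $(\zeta_v-K_vy_v)(y'_v-y_v)\ge-12\delta\Theta X^2$. Sum over $v$
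and use \eqref{eq:subgrad}.
\end{proof}

\subsection{Critical points}

A \emph{spline program} is a function
\[
F(x)=\sum_{v=1}^kW_v\,\varphi_{\tau_v}(x_v)+\sum_{u<v}W_{uv}(x_u-x_v)^2
\qquad\text{on}\quad\prod_v[-X_v,X_v],
\]
where $W_v>0$, $W_{uv}\ge0$, $X_v\ge1$, and each table has its own mesh and is given by a circuit.
A point $x$ of the box is \emph{$\eps$-critical} if, for every $v$,
\[
x_v\le X_v-\tfrac14\ \Rightarrow\ \partial_vF(x)\ge-\eps,\qquad\quad
x_v\ge-X_v+\tfrac14\ \Rightarrow\ \partial_vF(x)\le\eps .
\]

\begin{theorem}\label{thm:transfer}
Given $\eps$ and a spline program in $k$ variables, we can construct in polynomial time a
money-clearing market with $k$ limited buyers and $k$ limited sellers, such that the prices of any
equilibrium give an $\eps$-critical point in polynomial time.
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:circuit} to replace each spline by a function $\psi_v$, accurately enough that
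the new objective $\tilde F$ has $|\partial_v\tilde F-\partial_vF|\le\eps/2$ on the box. We get
numbers $K_v>0$ and $\Gamma$ such that $G=\tilde F+\frac12\sum_vK_vx_v^2$ has a $\Gamma$-Lipschitz
gradient. By Lemmas~\ref{lem:square} and~\ref{lem:sdd}, $G$ can be represented to any accuracy.

Let $t=\min(\frac14,\frac\eps{2\Gamma})$ and $\eps'=t\eps/12$, and let $C$ be an
$\eps'$-representation of $G$. Apply Lemma~\ref{lem:market} with accuracy $\eps'$, and with $K_v=0$
for the internal variables. The terminal part $x$ of the resulting point satisfies
\[
G(x')\ge G(x)+\sum_vK_vx_v(x'_v-x_v)-3\eps'
\]
for every $x'$ in the box. If we can change $x_v$ by $\pm t$ without leaving the box, this gives
$\pm t\,\partial_v\tilde F(x)+\Gamma t^2/2\ge-3\eps'$, and so
$\pm\partial_v\tilde F(x)\ge-\eps/2$.
\end{proof}

\section{A spline program that follows a line}\label{sec:tree}

Fix integers $L\ge2$ and $D,\lambda\ge1$, and let $T=L^D$. A \emph{line} consists of a predicate
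$\Valid(t,z)$ and a map $\Next(t,z)\in\{0,1\}^\lambda$, for $0\le t\le T$ and
$z\in\{0,1\}^\lambda$. We require that $\Valid(0,0)$ holds, and that $\Valid(t,z)$ implies
$\Valid(t+1,\Next(t,z))$ for $t<T$. The line is \emph{proper} if for each $t$ exactly one string
$z_t$ is valid.

We construct a spline program whose critical points reveal $z_T$ when the line is proper. We start
from a table whose entries each need $T$ steps along the line. We then repeatedly replace a table
by $16$ tables whose entries need $L$ times fewer steps. Put
\[
\kappa=13L^22^\lambda,\qquad b=21\kappa,\qquad h_0=b^{-L-1},\qquad h_{l+1}=h_l^6,\qquad
T_l=L^{D-l}.
\]

\subsection{Hiding checkpoints in a conjugate}

Let $r_j=3-(j-1)/L$ for $1\le j\le L+1$, so that $r_1=3$ and $r_{L+1}=2$. For $j\le L$, \emph{zone}
$j$ is the set $r_{j+1}\le|\xi|\le r_j$. We define continuous piecewise linear functions on
$[-4,4]$.
\begin{itemize}
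\item $\Pi$ is odd. It has slope $\kappa b^{-L-1}$ on $[-2,2]$ and slope $\kappa b^{-j}$ in zone
$j$. It is linear on $[3,4]$, with $\Pi(4)=4$.
\item For $1\le j\le L$, the function $\chi_j$ is even. It equals $1$ on $[0,r_{j+1}]$ and $0$ on
$[r_j,4]$. It is linear on each half of $[r_{j+1},r_j]$, with value $-2Lr_{j+1}-\frac12$ at the
midpoint.
\end{itemize}
The midpoint value makes $\int\chi_j=0$. Also $|\chi_j|\le6L$ and $|\chi_j'|\le12L^2$.

Given $0<h\le h_0$, a sign $\sigma$, \emph{checkpoints} $w_1,\dots,w_L\in\{0,\dots,2^\lambda-1\}$
and an integer $a$ with $|a|\le h^{-2}$, define
\begin{equation}\label{eq:Y}
Y(\xi)=\Pi(\xi)+\sigma\sum_{j=1}^Lw_jb^{-j}\chi_j(\xi)-h^3a\,\beta'(\xi).
\end{equation}
Then $Y(\pm4)=\pm4$ and $\int Y=0$. The slope of $Y$ is within $12L^22^\lambda b^{-j}$ of
$\kappa b^{-j}$ in zone $j$, is within $2h$ of $\kappa b^{-L-1}$ on $[-2,2]$, and lies in $[3,4]$
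for $|\xi|>3$. So all slopes lie in $[h,4]$, and $Y$ is invertible. For $\eta=Y(\xi)$ let
\begin{equation}\label{eq:I}
I(\eta)=\int_{-4}^{\eta}\bigl(Y^{-1}(s)-s\bigr)\,ds=\xi\eta-\frac{\eta^2}2-8-\int_{-4}^{\xi}Y(s)\,ds .
\end{equation}
Up to a fixed quadratic, $I$ is the convex conjugate of an antiderivative of $Y$. We have
$|I|\le64$, and both $I$ and $I'$ vanish at $\pm4$.

Let $\dig_j(\eta)$ be the residue of $\lfloor\sigma b^j\eta+\frac12\rfloor$ modulo $b$. The next
lemma says that $I(\eta)$ depends on at most one checkpoint beyond those already written in the
digits of $\eta$.

\begin{lemma}\label{lem:hide}
If $\dig_j(\eta)\ne w_j$, then $I(\eta)$ does not change when $w_{j+1},\dots,w_L$ and $a$ are
replaced by zero.
\end{lemma}

\begin{proof}
Let $\xi=Y^{-1}(\eta)$ and suppose that $|\xi|\le r_{j+1}$. Then $\chi_i(\xi)=1$ for $i\le j$, so
\[
\Bigl|\eta-\sigma\sum_{i\le j}w_ib^{-i}\Bigr|
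\le3\kappa b^{-j-1}+12L2^\lambda b^{-j-1}+h\le5\kappa b^{-j-1}<\tfrac14b^{-j}.
\]
This gives $\dig_j(\eta)=w_j$, a contradiction. Hence $|\xi|>r_{j+1}$. Each term deleted from
\eqref{eq:Y} is supported in $[-r_{j+1},r_{j+1}]$ and has integral zero. So the deletion changes
neither $Y(\xi)$ nor $\int_{-4}^\xi Y$, and the claim follows from \eqref{eq:I}.
\end{proof}

\subsection{The tree of tables}

A table of \emph{level} $l$ has mesh $h_l$ and is described by two procedures, which may call
$\Valid$. The procedure $\Ask(n)$ returns a valid pair $(t,z)$ with $t\le T-T_l$. The procedure
$\Ans(n,z')$ returns an integer of absolute value at most $h_l^{-2}$. For a proper line, the table
is
\[
\tau(n)=\Ans(n,z_{t+T_l}),\qquad\text{where }(t,z)=\Ask(n).
\]
The root table has level $0$, with $\Ask(n)=(0,0)$ and $\Ans(n,z')=\min(|n-z'|,h_0^{-2})$.

Let the line be proper, let $\tau$ have level $l<D$, and write $h=h_l$ and $h'=h_{l+1}$. For
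$n\in\Z$ with $\Ask(n)=(t,z)$, define $Y_{n\sigma}$ and $I_{n\sigma}$ by \eqref{eq:Y} and
\eqref{eq:I}, using $w_j=z_{t+jT_{l+1}}$ and $a=\tau(n)$. For $\rho\in\{0,\dots,7\}$ and
$\sigma=\pm$, define functions on $\R$ by
\[
Z_{\rho\sigma}\bigl(h(n+\xi)\bigr)=h\bigl(n+Y_{n\sigma}(\xi)\bigr),\qquad
g_{\rho\sigma}\bigl(h(n+\eta)\bigr)=h^2I_{n\sigma}(\eta),
\]
where $n\equiv\rho\pmod8$ and $\xi,\eta\in[-4,4)$. Then $Z_{\rho\sigma}$ is an increasing bijection
with slopes in $[h,4]$, and it moves no point by more than $8h$. Moreover $|g_{\rho\sigma}|\le1$
and
\begin{equation}\label{eq:g}
g'_{\rho\sigma}(y)=Z_{\rho\sigma}^{-1}(y)-y ,
\end{equation}
which is $(1/h)$-Lipschitz. The $16$ \emph{children} of $\tau$ are the tables sampled from the
functions $g_{\rho\sigma}$ at mesh $h'$.

When we sum over both signs, the checkpoint terms of \eqref{eq:Y} cancel:
\begin{equation}\label{eq:cancel}
\sum_{\rho,\sigma}\bigl(x-Z_{\rho\sigma}(x)\bigr)=\Phi_l'(x)+2h^3\varphi'_\tau(x),
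\qquad
\Phi_l(x)=2h^2\!\!\sum_{n:\,|x/h-n|<4}\int_{-4}^{x/h-n}\!\!\bigl(s-\Pi(s)\bigr)\,ds .
\end{equation}
The function $\Phi_l$ does not depend on the line, and $\Phi'_l$ is $48$-Lipschitz. Let
$\tilde\Phi_l$ be the spline of the table sampled from $\Phi_l$ at mesh $h'$.

\begin{lemma}\label{lem:child}
Each child is a table of level $l+1$. Its procedures are defined for every line, proper or not. An
entry $n$ of a table of level $D$ can be computed with one call to $\Next$, at most $2D^2L$ calls
to $\Valid$, and further time polynomial in $2^D$, $L$, $\lambda$ and the length of $n$.
\end{lemma}

\begin{proof}
On input $n'$, both procedures of the child $(\rho,\sigma)$ begin in the same way. They write
$n'h'=h(n+\eta)$ with $n\equiv\rho\pmod8$ and $\eta\in[-4,4)$, and compute $(t,z)=\Ask(n)$. They
put $w'_0=z$ and $w'_i=\dig_i(\eta)$. They then find the largest $j\le L$ such that, for all
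$1\le i\le j$, we have $w'_i<2^\lambda$ and $\Valid(t+iT_{l+1},w'_i)$.

If $j<L$, the child's $\Ask$ returns $(t+jT_{l+1},w'_j)$. Given $z'$, its $\Ans$ evaluates
$I(\eta)$ with checkpoints $w'_1,\dots,w'_j,z',0,\dots,0$ and with $a=0$. If $j=L$, the child's
$\Ask$ returns $(t,z)$. Its $\Ans$ ignores $z'$ and evaluates $I(\eta)$ with checkpoints
$w'_1,\dots,w'_L$ and with $a=\Ans(n,w'_L)$. In both cases the output is
$\lfloor h^2I(\eta)/h'^2\rfloor$, which has absolute value at most $h'^{-2}$.

For a proper line, $w'_i=w_i$ for $1\le i\le j$. So the output is correct if $j=L$. If $j<L$, then
$z'=w_{j+1}\ne\dig_{j+1}(\eta)$, and the output is correct by Lemma~\ref{lem:hide}.

The child's $\Ask$ calls the parent's $\Ask$ once. The child's $\Ans$ calls each procedure of the
parent at most once. Each also makes at most $L$ calls to $\Valid$ and evaluates \eqref{eq:I} at
most once, which is rational arithmetic on $O(L)$ linear pieces. We have
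$\log(1/h_D)=6^D(L+1)\log b$. Finally $T_D=1$, so an entry of level $D$ is
$\Ans(n,\Next(\Ask(n)))$. The bounds follow.
\end{proof}

\subsection{The program}

The tables form a $16$-ary tree of depth $D$, which has at most $17^D$ nodes. A node $u$ of level
$l$, with table $\tau_u$, gets a variable $x_u\in[-l-1,l+1]$. For a leaf put
$F_u=\varphi_{\tau_u}(x_u)$. For any other node put
\[
F_u=\frac1{2h_l^3}\Bigl[-\tilde\Phi_l(x_u)+\sum_{v\text{ child of }u}
\bigl(\tfrac12(x_u-x_v)^2+F_v\bigr)\Bigr].
\]
Let $F=F_{\mathrm{root}}$. This function uses only the leaf tables and the $\tilde\Phi_l$. For any
line given by circuits, we define the leaf tables by the formula $\Ans(n,\Next(\Ask(n)))$, and $F$
is a spline program. By Lemma~\ref{lem:child}, it can be constructed in time polynomial in $2^D$,
$L$ and the size of the circuits.

\begin{lemma}\label{lem:tree}
Let the line be proper and let $\eps=h_D/2$. Every $\eps$-critical point $x$ of $F$ satisfies
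$|x_{\mathrm{root}}/h_0-z_T|<\frac12$.
\end{lemma}

\begin{proof}
We show, from the leaves up, that every node $u$ of level $l$ satisfies
\begin{equation}\label{eq:ind}
|\partial_uF_u(x)-\varphi'_{\tau_u}(x_u)|\le h_l/2 .
\end{equation}
This is trivial for leaves. Let $l<D$, $h=h_l$ and $h'=h^6$. Let $v$ be the child $(\rho,\sigma)$
of $u$, and write $Z=Z_{\rho\sigma}$. Then $\partial_vF=Wf$, where $W\ge1$ and
$f=x_v-x_u+\partial_vF_v$. By \eqref{eq:ind} for $v$, together with \eqref{eq:sample} and
\eqref{eq:g},
\[
\bigl|f-(Z^{-1}(x_v)-x_u)\bigr|\le h'/2+(2/h+1)h' .
\]
If $x_v>l+\frac74$, then $Z^{-1}(x_v)-x_u>\frac34-8h$. So $f>\eps$, which contradicts criticality.
The case $x_v<-l-\frac74$ is symmetric. Hence both conditions of criticality apply to $v$, and
$|f|\le\eps\le h'/2$. It follows that $|Z^{-1}(x_v)-x_u|\le3h'/h$, and so
$|x_v-Z(x_u)|\le12h'/h$. Now
\[
\partial_uF_u=\frac1{2h^3}\Bigl[-\tilde\Phi'_l(x_u)+\sum_v(x_u-x_v)\Bigr].
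\]
By \eqref{eq:sample} and \eqref{eq:cancel}, this differs from $\varphi'_{\tau_u}(x_u)$ by at most
\[
\frac{97h'+16\cdot12\,h'/h}{2h^3}\le145h^2\le h/2 ,
\]
which proves \eqref{eq:ind}.

The root table equals $|n-z_T|$ on the relevant range. If $x_{\mathrm{root}}/h_0\ge z_T+\frac12$,
then $x_{\mathrm{root}}\ge0$, and \eqref{eq:slope} and \eqref{eq:ind} give
$\partial_{\mathrm{root}}F\ge h_0/2>\eps$. If $x_{\mathrm{root}}/h_0\le z_T-\frac12$, then
$x_{\mathrm{root}}\le2^\lambda h_0\le\frac14$ and $\partial_{\mathrm{root}}F<-\eps$. Both cases
contradict criticality.
\end{proof}

\section{Hardness of computing equilibrium prices}

\subsection{Finding one equilibrium}

\begin{theorem}\label{thm:main}
Let $\CU$ be a UEOPL instance with $\nu$-bit potentials, and let $L\ge2$ and $D\ge1$ be integers
with $L^D\ge2^\nu$. In time $(2^DL\,|\CU|)^{O(1)}$ we can construct a money-clearing linear market
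with at most $17^D$ limited buyers and at most $17^D$ limited sellers. From the prices of any
equilibrium, a solution of $\CU$ can be computed in time polynomial in $2^DL\,|\CU|$ and the length
of the prices.
\end{theorem}

\begin{proof}
Call $z$ \emph{terminal} if it satisfies (U1) or (U2). Let $\Valid(t,z)$ hold if $V(z)\le t$ and
either $z$ is terminal or $t<V(S(z))$. Let $\Next(t,z)=S(z)$ if $z$ is not terminal and
$V(S(z))=t+1$, and let $\Next(t,z)=z$ otherwise.

This is a line. Indeed, $(0,0)$ is valid because $S(0)\ne0$. A step that leaves $z$ unchanged
preserves validity. Suppose a valid $(t,z)$ moves to $z'=S(z)$. Then $V(z')=t+1$ and
$P(z')=z\ne z'$. If $z'$ is terminal, it is valid at time $t+1$. Otherwise $P(S(z'))=z'$, so
$S(z')\ne z'$ and $V(S(z'))>t+1$, and again it is valid.

A string that is valid at time $T=L^D$ is terminal. Two distinct strings that are valid at the same
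time include a terminal one or satisfy (U4). So it suffices to find a string valid at time $T$, or
such a \emph{collision}.

Pad the strings with $O(D+\log L)$ bits that $\Valid$ requires to be zero, so that
$2^\lambda>2+3\cdot16^D(2D^2L+1)$. Build the program $F$ of Section~\ref{sec:tree} and apply
Theorem~\ref{thm:transfer} with $\eps=h_D/2$. An equilibrium gives an $\eps$-critical point $x$.
Let $z^*$ be an element of $\{0,\dots,2^\lambda-1\}$ closest to $x_{\mathrm{root}}/h_0$.

The gradient $\nabla F(x)$ depends on the line through at most three entries of each leaf table.
Compute these entries. Let $\mathcal Q$ consist of $(0,0)$, $(T,z^*)$, all pairs on which $\Valid$
is called, and the pair $(t+1,\Next(t,z))$ for each call to $\Next$. Pairs of the last kind are
valid, because $\Next$ is called only on valid pairs. By Lemma~\ref{lem:child},
$|\mathcal Q|<2^\lambda$. If $\mathcal Q$ contains a collision, we are done.

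Otherwise, for each $t$ let $z'_t$ be the string of the unique valid pair in $\mathcal Q$ with time
$t$. If there is no such pair, choose any $z'_t$ with $(t,z'_t)\notin\mathcal Q$. Consider the
proper line whose valid pairs are the $(t,z'_t)$ and whose map sends $(t,z)$ to $z'_{t+1}$. It
agrees with our line on the validity of every pair in $\mathcal Q$, and on every call made to
$\Next$. So its program has the same gradient at $x$, and $x$ is $\eps$-critical for that program
too. Lemma~\ref{lem:tree} makes no assumption on circuit size, and it gives $z^*=z'_T$. Since
$(T,z^*)\in\mathcal Q$, this pair is valid in the original line.
\end{proof}

\begin{corollary}\label{cor:lower}
Consider the problem of finding an exact equilibrium of a money-clearing linear market in
$\CM_{12}$ with input length $N$.
\begin{enumerate}
\item A polynomial time algorithm would solve UEOPL in time $2^{O(\sqrt\nu)}\poly(|\CU|)$.
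\item Under the weak exponential time hypothesis for UEOPL, no algorithm runs in time
$N^{O((\log N)^{1-\gamma})}$ for any $0<\gamma\le1$. An $N^{o(\log N)}$ algorithm would solve UEOPL
instances of size $\poly(\nu)$ in time $2^{o(\nu)}$.
\item Suppose that for some $\gamma>0$, UEOPL has no $2^{\gamma\nu}\poly(|\CU|)$ algorithm. If
markets with at most $k$ limited buyers and at most $k$ limited sellers can be solved in time
$f(k)N^{e(k)}$, for any function $f$, then $e(k)=\Omega(\log k)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first two parts take $D=\lceil\sqrt\nu\,\rceil$ and $L=2^D$. Then
$\log N=O(\sqrt\nu+\log|\CU|)$, and the claims follow by substitution. For the third, fix $k\ge17$
and take $D=\lfloor\log_{17}k\rfloor$ and $L=\lceil2^{\nu/D}\rceil$. This solves UEOPL in time
$2^{O(e(k)\nu/\log k)}\poly(|\CU|)$, where the constant in the exponent is absolute.
\end{proof}

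\subsection{Optimizing over equilibria}

\begin{theorem}\label{thm:np}
It is NP-hard to decide whether a money-clearing linear market with one limited buyer and one
limited seller has an equilibrium in which a given good costs at most a given amount.
\end{theorem}

\begin{proof}
Take a Boolean formula in $q$ variables and let $h=2^{-q-3}$. Put $\tau(n)=-n-2$ if $n=2z$ for a
satisfying assignment $z$, and $\tau(n)=-n$ otherwise. Apply Theorem~\ref{thm:transfer} to
$\varphi_\tau$ on $[-1,1]$ with $\eps=h/2$, and let good $1$ correspond to the variable $x$. In the
notation of Lemma~\ref{lem:market}, we ask for an equilibrium with $\pi_1\le1+\delta/2$.

If the formula is unsatisfiable, then $\varphi'_\tau=-h$ everywhere. So every equilibrium has
$x>\frac34$, and hence $\pi_1>1+\delta/2$.

If $z$ satisfies the formula, let $\bar x=(2z+\frac12)h<\frac14$. Then
$\varphi'_\tau(\bar x)=h$. Lower the rate of the patron of good $1$ from $1+\delta$ to
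$1+\delta\bar x$. This gives the market of Lemma~\ref{lem:market} for the smaller range
$x\in[-1,\bar x]$. It is money-clearing, so it has an equilibrium \cite{GHM}. If $x=\bar x$ there,
the last step in the proof of Theorem~\ref{thm:transfer} gives $\varphi'_\tau(\bar x)\le\eps$,
which is false. So $x<\bar x$, and the patron spends all her money on good $1$. She still does so
when her rate is restored. Thus we have an equilibrium of the original market with $x<\frac14$, and
hence with $\pi_1<1+\delta/2$.
\end{proof}

\section{Polynomial time computation when few agents have limits}\label{sec:alg}

We use two known results. An exact equilibrium can be computed in polynomial time for
money-clearing linear markets in $\CM_1$, and for all linear markets in $\CM_2$ \cite{BGHM} (see
also \cite{DJMVY,CDGJMVY}). For fixed $k$, a fixed point of an order-preserving map from
$\{1,\dots,W\}^k$ to itself can be found by nested binary search with $O(\log^kW)$ evaluations
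\cite{DQY}.

By scaling, assume that all finite data are integers of size at most $U\ge2$, and let
$n=|A|+|B|$. At prices $p>0$ write $e_i=\min(m_i,d_i\alpha_i)$ and $r_j=\min(p_j,c_j)$. Let
$1/\eps$ be an integer. An \emph{$\eps$-solution} consists of prices $p>0$ and spendings
$b_{ij}\ge0$ on MBB pairs such that
\[
e_i\le\sum_jb_{ij}\le\min(m_i,\,e_i+\eps m_i),\qquad
r_j+\eps(p_j-1)\le\sum_ib_{ij}\le r_j+2\eps p_j .
\]

\subsection{Few buyers have utility limits}

\begin{lemma}\label{lem:fewbuyers}
For fixed $k$, if at most $k$ buyers are limited, an $\eps$-solution can be found in polynomial
time.
\end{lemma}

\begin{proof}
Give each limited buyer a parameter $\theta_i\in\{\eps,2\eps,\dots,1\}$, set her money to
$\theta_im_i$, and drop her limit. Give each good $j$ an unlimited twin with utilities
$\eps u_{ij}$. This is a money-clearing market in $\CM_1$. In an equilibrium all prices are
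positive, and both $j$ and its twin are bought, so the twin costs $\eps p_j$. Merge the two. Good
$j$ then earns $r_j+\eps p_j$, which is strictly increasing in $p_j$.

Let $p$ and $p'$ be equilibrium prices for $\theta\le\theta'$. Put $J=\{j:p_j>p'_j\}$ and
$I=\{i:\alpha_i>\alpha'_i\}$. At $p$, only buyers in $I$ spend on $J$. At $p'$, buyers in $I$ spend
only on $J$. So $J$ earns at least as much at $p'$ as at $p$, which forces $J=\emptyset$. Hence the
prices are unique and nondecreasing in $\theta$.

Map $\theta$ to the vector of the ratios $e_i/m_i$, computed from the original data at these prices
and rounded up to multiples of $\eps$. This map preserves order, and a fixed point gives an
$\eps$-solution.
\end{proof}

\subsection{Few sellers have earning limits}

\begin{lemma}\label{lem:fewsellers}
For fixed $k$, if at most $k$ sellers are limited, an $\eps$-solution can be found in polynomial
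time.
\end{lemma}

\begin{proof}
Give each limited seller a supply $\theta_j\in\{\eps,2\eps,\dots,1+\eps\}$ and drop his limit. Give
every other seller the supply $\theta_j=1+\eps$. For each good add an unlimited buyer with money
$\eps$ who values only that good. Up to a change of units this is a market in $\CM_2$. Its
equilibrium prices are positive, and the original buyers spend $\theta_jp_j-\eps$ on good $j$.

Let $p$ and $p'$ be equilibrium prices for $\theta\ge\theta'$, and suppose that
$t=\max_jp_j/p'_j>1$. Let $J$ be the set of goods attaining the maximum, and let $I$ be the set of
original buyers with $\alpha_i=t\alpha'_i$. At $p$, the original buyers who spend on $J$ lie in
$I$. At $p'$, buyers in $I$ spend only on $J$. Therefore
\[
\sum_{j\in J}(\theta_jp_j-\eps)\le\sum_{i\in I}e_i\le t\sum_{i\in I}e'_i
\le\sum_{j\in J}(\theta'_jp_j-t\eps),
\]
a contradiction. Hence the prices are unique and nonincreasing in $\theta$.

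Map $\theta$ to the vector of the values $\eps+r_j/p_j$, rounded up to multiples of $\eps$. This
map preserves order, and a fixed point gives an $\eps$-solution.
\end{proof}

\subsection{Rounding to an exact equilibrium}

\begin{theorem}\label{thm:alg}
For every fixed $k$, a rational equilibrium can be computed in polynomial time for money-clearing
linear markets in $\CM_{12}$ that have at most $k$ limited buyers or at most $k$ limited sellers.
\end{theorem}

\begin{proof}
Compute an $\eps$-solution. Each linear program below has size polynomial in $N$, independently of
$\eps$, so its optimal value is either zero or at least $2^{-\poly(N)}$. We take
$\eps=2^{-\poly(N)}$ so small that $2nU^n\eps$ is below this gap.

First, no price exceeds $nU^n$. Otherwise, going down the sorted prices, we find a nonempty set $J$
of goods whose prices all exceed $nU$ and exceed $U$ times every price outside $J$. The buyers who
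spend on $J$ value only goods in $J$. Their total money is at most $\sum_{j\in J}c_j$ and at most
$nU$, so it is at most $\sum_{j\in J}r_j$. But each $j\in J$ receives more than $r_j$, a
contradiction.

Suppose next that some price is below $U^{-n}/(3n)$. Going up the sorted prices, we find a nonempty
set $J$ of goods with prices below $1/(3n)$, such that every other price exceeds $U$ times every
price in $J$. Let $I$ be the set of buyers who value some good in $J$. They spend only on $J$, and
$J$ receives less than $1$ in total. So $e_i=d_i\alpha_i$ for $i\in I$. The allocation
$x_{ij}=b_{ij}/p_j$ therefore gives each $i\in I$ utility at least $d_i$, using at most $1+2\eps$
units of each good in $J$.

Minimizing the excess over one unit, subject to these utility bounds, is a linear program. Its
value is at most $2\eps$, so no excess is needed. Price the goods of $J$ at zero, give each
$i\in I$ utility exactly $d_i$ from $J$, and delete $I$ and $J$. Also price at zero, and delete,
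the goods that no remaining buyer values. The remaining buyers value no deleted good. So the
remaining market is money-clearing, and any of its equilibria extends to the whole market. We
recurse, at most $n$ times.

In the remaining case all prices lie in $[U^{-n}/(3n),\,nU^n]$. Record the MBB pairs, and record
which term attains the minimum in each $e_i$ and $r_j$. Consider the following linear constraints
on $(p,\alpha,b,\eps')$:
\begin{itemize}
\item the prices lie in the same interval, and $p_j\ge u_{ij}\alpha_i$, with equality on the
recorded pairs;
\item $b\ge0$ is supported on the recorded pairs, and the recorded terms attain the minima;
\item $|\sum_jb_{ij}-e_i|\le\eps'$ and $|\sum_ib_{ij}-r_j|\le\eps'$ for all $i$ and $j$.
\end{itemize}
They are feasible with $\eps'=2nU^n\eps$. So the minimum of $\eps'$ is zero, and an optimal
solution is an equilibrium.
\end{proof}

\section{Discussion}

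Our lower bounds are conditional. Some assumption is needed, since the problem lies in
$\mathrm{PPAD}\cap\mathrm{PLS}$ and would be easy if $\mathrm P=\mathrm{NP}$. The hard markets keep
their information in the low order bits of the prices, so there is no conflict with the FPTAS of
\cite{GHM}.

The quasi-polynomial form of the bound is inherent. The only step of Section~\ref{sec:alg} whose
cost is not polynomial uniformly in $k$ is the search for a Tarski fixed point, and on
$\{1,\dots,W\}^k$ that search takes time $(\log W)^{O(\log^2k)}$ \cite{CGLY}. We do not know
whether every Tarski instance reduces in polynomial time to a market in $\CM_{12}$.

The cancellation in \eqref{eq:cancel} needs the two mirrored children to agree on the checkpoints,
and this is where uniqueness of the line is used. Can UEOPL be replaced by an arbitrary problem in
$\mathrm{PPAD}\cap\mathrm{PLS}$?

\begin{thebibliography}{99}\small
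\bibitem{BFHS} E.~Batziou, J.~Fearnley, A.~Hollender and R.~Savani. No polynomial-time algorithm
for Tarski fixed points unless cryptographic assumptions fail. arXiv:2611.27977, 2026.
\bibitem{BGHM} X.~Bei, J.~Garg, M.~Hoefer and K.~Mehlhorn. Earning and utility limits in Fisher
markets. \emph{ACM Trans. Economics and Computation}, 2019.
\bibitem{CGLRY} X.~Chen, R.~Gao, Y.~Li, A.~Rubinstein and M.~Yannakakis. Tarski fixed points in
quasi-FPT queries. arXiv:2610.07055, 2026.
\bibitem{CGLY} X.~Chen, R.~Gao, Y.~Li and M.~Yannakakis. Tarski fixed points in quasipolynomial
time. arXiv:2612.38252, 2026.
\bibitem{CDGJMVY} R.~Cole, N.~R.~Devanur, V.~Gkatzelis, K.~Jain, T.~Mai, V.~V.~Vazirani and
S.~Yazdanbod. Convex program duality, Fisher markets, and Nash social welfare. \emph{EC}, 2017.
\bibitem{DQY} C.~Dang, Q.~Qi and Y.~Ye. Computational models and complexities of Tarski's fixed
points. Working paper, Stanford University, 2011.
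\bibitem{DJMVY} N.~R.~Devanur, K.~Jain, T.~Mai, V.~V.~Vazirani and S.~Yazdanbod. New convex
programs for Fisher's market model and its generalizations. arXiv:1603.01257, 2016.
\bibitem{DS} Y.~Disser and M.~Skutella. The simplex algorithm is NP-mighty. \emph{SODA}, 2015.
\bibitem{EFKP} N.~Ephraim, C.~Freitag, I.~Komargodski and R.~Pass. Continuous verifiable delay
functions. \emph{EUROCRYPT}, 2020.
\bibitem{FGHS} J.~Fearnley, P.~W.~Goldberg, A.~Hollender and R.~Savani. The complexity of computing
KKT solutions of quadratic programs. \emph{STOC}, 2024.
\bibitem{FGMS} J.~Fearnley, S.~Gordon, R.~Mehta and R.~Savani. Unique end of potential line.
\emph{J. Computer and System Sciences}, 2020. arXiv:1811.03841.
\bibitem{GHM} J.~Garg, M.~Hoefer and K.~Mehlhorn. Satiation in Fisher markets and approximation of
Nash social welfare. \emph{Mathematics of Operations Research}, 2024. arXiv:1707.04428.
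\bibitem{Gremban} K.~D.~Gremban. \emph{Combinatorial Preconditioners for Sparse, Symmetric,
Diagonally Dominant Linear Systems}. PhD thesis, Carnegie Mellon University, 1996.
\bibitem{KMN} C.~Kroer, R.~Mehta and T.~Nan. The complexity of computing a competitive equilibrium
in Fisher markets with chores. arXiv:2611.11556, 2026.
\bibitem{NY} A.~S.~Nemirovski and D.~B.~Yudin. \emph{Problem Complexity and Method Efficiency in
Optimization}. Wiley, 1983.
\bibitem{Yar} D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural
Networks}, 2017.
\bibitem{Zadeh} N.~Zadeh. A bad network problem for the simplex method and other minimum cost flow
algorithms. \emph{Mathematical Programming}, 1973.
\end{thebibliography}

\end{document}
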